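# Nonlinear Complementarity by the Method of Multipliers with Arbitrary Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical method of multipliers is applied to the nonconvex problem of minimizing the complementarity gap over the feasible region of a nonlinear complementarity problem. Each subproblem may return any of its stationary points. If the mapping is differentiable and monotone and the problem is solvable, then the infeasibility and the gap tend to zero for every fixed positive penalty parameter, and every accumulation point is a solution. No constraint qualification is needed. For linear complementarity problems, the matrices $A$ are characterized for which one penalty threshold makes the subproblems solvable and the method convergent for all feasible right-hand sides. They are the matrices for which $h_i(Ah)_i\le 0$ for all $i$ implies $(A+A^T)h=0$. This class contains the positive semidefinite matrices and the P-matrices, and convergence on it is linear. Outside it, some solvable problem defeats every fixed penalty parameter, even with global minimization. Global linear convergence is also proved for differentiable Lipschitz uniform P-functions and large penalty parameters, and the exactness threshold of the 1-norm penalty is determined for differentiable monotone mappings.

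## 1. Introduction

Given a differentiable $F:R^n\to R^n$, the nonlinear complementarity problem asks for an $x$ with

$$F(x)\ge0,\quad x\ge0,\quad x\cdot F(x)=0. \tag{1.1, NCP}$$

Its solutions are the feasible points of value zero of the program

$$\min_x\{x\cdot F(x)\mid c(x)\ge0\},\qquad c(x):=(F(x),x). \tag{1.2, MP}$$

Even for monotone $F$, both the objective and the feasible region of MP may be nonconvex. The augmented Lagrangian of MP, with multiplier $w=(u,v)\ge0$ and penalty parameter $\alpha>0$, is

$$L(x,w,\alpha):=x\cdot F(x)+\frac1{2\alpha}\Big(\|(w-\alpha c(x))_+\|^2-\|w\|^2\Big). \tag{1.3}$$

At a solution $\bar x$, the pair $(\bar x,F(\bar x))$ is a multiplier. Mangasarian and Solodov [12] therefore substituted $(x,F(x))$ for $w$ in (1.3) and obtained their implicit Lagrangian. That function can have stationary points which are not solutions [20]. For the strictly monotone $F(x)=(x-1)^3-1$, the point $x=1$ is one.

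We ask what happens if the multipliers in (1.3) are kept and updated in the usual way:

$$\nabla_xL(x^k,w^{k-1},\alpha_k)=0,\qquad w^k=(w^{k-1}-\alpha_kc(x^k))_+,\qquad k=1,2,\dots \tag{1.4}$$

Any sequence satisfying (1.4) with $w^0\ge0$ will be called a *run*. The point $x^k$ may be a nonglobal local minimum or a saddle point, and it may lie far from $x^{k-1}$. *For which problems does every run succeed?*

The general theory of the method does not answer this. The classical global theorem requires a convex program [16], and nonconvex duality requires global minimization of $L$ [17]. When only stationary points are computed, the standard global results safeguard the multipliers and allow the penalty parameter to grow without bound. They conclude that an accumulation point is stationary for the infeasibility, and that it is a Karush-Kuhn-Tucker (KKT) point if it is feasible and satisfies a constraint qualification [2]. This does not exclude $x=1$ in the example above. The results of [8, 11, 18] dispense with constraint qualifications, but they are local and use suitably localized subproblem solutions.

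We show that every run succeeds for solvable monotone problems, in the sense familiar from convex programming, provided the $\alpha_k$ stay away from zero (Theorem 2.2). For linear problems we find the exact class of matrices on which a fixed penalty parameter works (Theorem 3.4). It lies strictly inside the class of sufficient matrices, for which every KKT point of MP is already a solution [4]. Thus the absence of spurious KKT points does not by itself explain the convergence.

Other reformulations, such as the Fischer-Burmeister merit function, are known to have no spurious stationary points for monotone $F$ [7]. Our subject is the unmodified method (1.4) on the unmodified program (1.2). The basic inequality combines the weak duality computation of [12, Section 4], which goes back to Cottle, with the distance estimate used for convex programs [16]. The use of monotonicity to separate an iterate from the solution set is familiar from [6, 19].

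Section 2 treats monotone problems. Section 3 treats linear problems and uniform P-functions. Section 4 applies the same ideas to the exterior and exact penalty functions of [12], and Section 5 lists two open questions.

We use the following notation. The norm is the 2-norm unless subscripted, $z_+$ is the projection of $z$ on the nonnegative orthant, and $z_-:=(-z)_+$. The product $a\circ b$, the minimum $\min(a,b)$ and the absolute value $|a|$ are taken componentwise. The vector of ones is $e$, the unit vectors are $e_i$, and $\nabla F$ is the Jacobian. The mapping $F$ is monotone if $(x-y)\cdot(F(x)-F(y))\ge0$ on $R^n$. The solution set of NCP is $X$, and

$$W:=\{(\bar x,F(\bar x))\mid \bar x\in X\}.$$

Given $x$, $w\ge0$ and $\alpha>0$, we put

$$w^+=(u^+,v^+):=(w-\alpha c(x))_+,\qquad \delta:=(w^+-w)/\alpha,\qquad r:=x-u^+,$$

$$g:=\nabla_xL(x,w,\alpha)=F(x)-v^++\nabla F(x)^Tr. \tag{1.5}$$

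At $(x^k,w^{k-1},\alpha_k)$ these quantities are written $w^k=(u^k,v^k)$, $\delta^k$, $r^k$ and $g^k$. Since $c(x)+\delta=(c(x)-w/\alpha)_+$, we have

$$c(x)+\delta\ge0,\qquad (c(x)+\delta)\circ w^+=0,\qquad \|c(x)_-\|\le\|\delta\|. \tag{1.6}$$

Finally, $w^+\ge\alpha c(x)_-$ gives

$$L(x,w,\alpha)\ge x\cdot F(x)+\frac\alpha2\|c(x)_-\|^2-\frac{\|w\|^2}{2\alpha}. \tag{1.7}$$

## 2. The Method of Multipliers for Monotone Problems

We begin with an inequality that needs no monotonicity.

**2.1 Lemma** Let $\bar w=(\bar x,F(\bar x))\in W$. For all $x$, $w\ge0$ and $\alpha>0$,

$$\|w^+-\bar w\|^2+\alpha^2\|\delta\|^2+2\alpha D\le\|w-\bar w\|^2+2\alpha\, r\cdot g, \tag{2.1}$$

where $D:=r\cdot\nabla F(x)r+(x-\bar x)\cdot(F(x)-F(\bar x))$.

**Proof** Multiplying (1.5) by $r$ and expanding $(x-u^+)\cdot(F(x)-v^+)$ gives

$$w^+\cdot c(x)=x\cdot F(x)+u^+\cdot v^++r\cdot\nabla F(x)r-r\cdot g. \tag{2.2}$$

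Since $\bar x\cdot F(\bar x)=0$,

$$\bar w\cdot c(x)=x\cdot F(x)-(x-\bar x)\cdot(F(x)-F(\bar x)). \tag{2.3}$$

By (1.6), $(c(x)+\delta)\cdot(w^+-\bar w)\le0$. Hence

$$\begin{aligned}\|w^+-\bar w\|^2+\alpha^2\|\delta\|^2&=\|w-\bar w\|^2+2\alpha\,\delta\cdot(w^+-\bar w)\\&\le\|w-\bar w\|^2-2\alpha\,c(x)\cdot(w^+-\bar w).\end{aligned} \tag{2.4}$$

Substitute (2.2) and (2.3), and use $u^+\cdot v^+\ge0$. $\square$

The lemma allows us to relax stationarity in (1.4) to the computable test

$$(x^k-u^k)\cdot\nabla_xL(x^k,w^{k-1},\alpha_k)\le\varepsilon_k. \tag{2.5}$$

A related inner product test is used for convex programs in [5]. Every stationary point passes (2.5) with $\varepsilon_k=0$.

**2.2 Theorem** Let $F$ be differentiable and monotone on $R^n$, and let $\bar w\in W$. Let $w^0\ge0$, $\inf_k\alpha_k>0$, $\varepsilon_k\ge0$ and

$$R^2:=\|w^0-\bar w\|^2+2\sum_k\alpha_k\varepsilon_k<\infty.$$

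Let the $x^k$ be any points satisfying (2.5), with $w^k=(w^{k-1}-\alpha_kc(x^k))_+$. Then:

(i) $\|w^k-\bar w\|\le R$ for all $k$, and $\sum_k\alpha_k^2\|c(x^k)_-\|^2\le R^2$.

(ii) $c(x^k)_-\to0$ and $x^k\cdot F(x^k)\to0$. In particular, every accumulation point of $\{x^k\}$ solves NCP.

(iii) If $c(y)>0$ for some $y$, then every $L(\cdot,w,\alpha)$ attains its minimum, $\{x^k\}$ is bounded, and $\operatorname{dist}(x^k,X)\to0$.

**Proof** Monotonicity gives $D\ge0$. Summing (2.1), we get

$$\|w^k-\bar w\|^2+\sum_{j\le k}\alpha_j^2\|\delta^j\|^2\le R^2.$$

With (1.6) this proves (i). It also shows that $\delta^k\to0$.

By (2.3), (2.2) and (1.6),

$$-\|\bar w\|\,\|\delta^k\|\le\bar w\cdot c(x^k)\le x^k\cdot F(x^k)\le w^k\cdot c(x^k)+\varepsilon_k=-w^k\cdot\delta^k+\varepsilon_k.$$

Both ends tend to zero, which proves (ii).

For (iii), let $\hat w:=(y,F(y))>0$. Monotonicity gives

$$\hat w\cdot c(x)\le x\cdot F(x)+y\cdot F(y)\qquad\text{for all }x.$$

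With (ii), this bounds $c(x^k)$ and hence $x^k$, so $\operatorname{dist}(x^k,X)\to0$. With (1.7), it bounds $L(x,w,\alpha)$ below by $\hat w\cdot c(x)+\frac\alpha2\|c(x)_-\|^2$ minus a constant. This lower bound tends to infinity with $\|x\|$. $\square$

Without a strictly feasible point, the theorem does not assert that stationary points exist. The test (2.5) can nevertheless be met by the simplest descent method.

**2.3 Proposition** Let $F$ be continuously differentiable and monotone, let $X\ne\emptyset$, and fix $w\ge0$, $\alpha>0$ and $\varepsilon>0$. From any starting point, steepest descent on $L(\cdot,w,\alpha)$ with the Armijo rule reaches a point with $r\cdot g\le\varepsilon$ in finitely many steps.

**Proof** By (1.6), $L=x\cdot F(x)-w^+\cdot c(x)-\frac\alpha2\|\delta\|^2$. Hence (2.3) and (2.4) give

$$\|w^+-\bar w\|^2\le\|w-\bar w\|^2+2\alpha L(x,w,\alpha).$$

So $L$ is bounded below, and $w^+$ is bounded on each level set of $L$.

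Let the descent iterates be $y_{j+1}=y_j-t_jg_j$, where $t_j$ is the largest of $1,\frac12,\frac14,\dots$ that lowers $L$ by at least $t_j\|g_j\|^2/2$. Then $\sum t_j\|g_j\|^2<\infty$. Put $T_j:=\sum_{i<j}t_i$. The Cauchy-Schwarz inequality bounds $\|y_j-y_0\|^2$ by a constant times $T_j$. Thus $\|r_j\|^2\le C(1+T_j)$ for some $C$.

Suppose that the test is never met. Then $\|g_j\|^2\ge\varepsilon^2/(C(1+T_j))$, and so $\sum t_j/(1+T_j)<\infty$. Since

$$\log(1+T_{j+1})-\log(1+T_j)\le t_j/(1+T_j),$$

the $T_j$ are bounded. It follows that $t_j\to0$, that $\sum t_j\|g_j\|<\infty$, and that $y_j$ converges to a point with nonzero gradient. Near such a point the Armijo steps of a continuously differentiable function are bounded away from zero. This is a contradiction. $\square$

Theorem 2.2 does not rest on any hidden convexity of the subproblems. On a small ball they can reproduce any smooth function, with all its local minima and saddle points.

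**2.4 Proposition** Let $\alpha>0$ and $\varphi\in C^\infty(R^n)$. There are a $C^\infty$ mapping $F$ with $\|\nabla F-I\|\le\frac12$ on $R^n$, a point $z$, a radius $s>0$ and a constant $C$ such that

$$L(z+sy,0,\alpha)=C+s^2\varphi(y)\qquad\text{for }\|y\|\le1.$$

**Proof** Start with $F(x)=x-e$ and $z:=\frac{1+\alpha}{2+\alpha}e$. Near $z$ we have $x>0$, $F(x)<0$ and

$$L(x,0,\alpha)=C+(1+\tfrac\alpha2)\|x-z\|^2.$$

Choose a smooth compactly supported $\psi$ that equals $\varphi(y)-(1+\frac\alpha2)\|y\|^2$ on the unit ball. Put $\psi_s(x):=s^2\psi((x-z)/s)$.

Adding a small function $t(x)$ to $F_1$ near $z$ adds $bt+\frac\alpha2t^2$ to $L$, where $b(x):=x_1+\alpha(x_1-1)$ and $b(z)=1/(2+\alpha)>0$. Take

$$t:=\big(\sqrt{b^2+2\alpha\psi_s}-b\big)/\alpha$$

near $z$, and $t:=0$ elsewhere. The amount added to $L$ is then $\psi_s$. As $s\to0$, the function $\psi_s$ and its gradient tend uniformly to zero, and so do $t$ and its gradient. $\square$

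For a run with constant parameter $\alpha$, Theorem 2.2(i) gives

$$\min_{k\le N}\|c(x^k)_-\|\le\frac{\operatorname{dist}(w^0,W)}{\alpha\sqrt N}. \tag{2.6}$$

As a bound valid in all dimensions, this is exact.

**2.5 Proposition** Let $N\ge1$, $\alpha>0$ and $0<\theta<1$. There is a strongly monotone $C^\infty$ mapping on $R^N$ that admits $N$ steps of (1.4) with $\alpha_k=\alpha$ in which every $x^k$ is a strict local minimizer and every $\|c(x^k)_-\|$ equals $\theta$ times the positive right side of (2.6).

**Proof** For $0<t<1-\theta$ and $k=1,\dots,N$, put

$$x^k:=e-te_k,\qquad u^k:=\theta(e_1+\dots+e_k),\qquad r^k:=x^k-u^k,\qquad p^k:=\frac\theta\alpha e_k.$$

Since $p^k\cdot r^k=\theta(1-\theta-t)/\alpha>0$, the symmetric matrix

$$J_k:=I-\frac{r^k(r^k)^T}{r^k\cdot r^k}+\frac{p^k(p^k)^T}{p^k\cdot r^k}$$

is positive definite, satisfies $J_kr^k=p^k$, and stays bounded as $t\to0$. Define

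$$f_0(x):=\frac{\theta t}{2\alpha}+\frac12\|x-e\|^2,\qquad f_k(x):=-p^k\cdot(x-e)+\frac12(x-x^k)\cdot J_k(x-x^k).$$

At the points $e,x^1,\dots,x^N$ all the quadratic terms are $O(t^2)$. So for small $t$, the function $f_0$ is strictly the largest at $e$, and $f_k$ is strictly the largest at $x^k$.

Let $F$ be the gradient of the convolution of $\max_{0\le k\le N}f_k$ with a smooth even probability density of sufficiently small support. Then $F$ is strongly monotone, $F(e)=0$, and $F(x)=-p^k+J_k(x-x^k)$ near $x^k$.

With $w^0=0$, the update gives $w^k=(u^k,0)$, and (1.5) gives $g^k=-p^k+J_kr^k=0$. Near $x^k$ the subproblem is strictly convex. Finally, $\|c(x^k)_-\|=\theta/\alpha$ and $\operatorname{dist}(w^0,W)=\sqrt N$. $\square$

## 3. Linear Complementarity Problems and Uniform P-Functions

Without monotonicity, the term $D$ in (2.1) may be negative. A fixed penalty parameter can still absorb it if $D$ is bounded below by a multiple of $-\|\delta\|^2$ at all stationary points. For $F(x)=Ax+q$ this leads to the following class.

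**3.1 Definition** An $n\times n$ matrix $A$ is *gap adequate* if

$$h\circ Ah\le0\ \Longrightarrow\ (A+A^T)h=0.$$

The name is modeled on the column adequate matrices [3], for which the conclusion is $Ah=0$. The condition implies that the gradient of the gap $x\cdot(Ax+q)$ is the same at all solutions. For positive semidefinite $A$ this property is due to Adler and Gale [1].

Positive semidefinite matrices are gap adequate, because $h\cdot Ah\le0$ forces $(A+A^T)h=0$. So are P-matrices, for which $h\circ Ah\le0$ forces $h=0$. There are others. If $B$ is a P-matrix that is not positive semidefinite, then

$$A=\begin{pmatrix}B&I\\-I&0\end{pmatrix}$$

belongs to neither class. For $h=(a,b)$, however, $h\circ Ah\le0$ gives $a\circ Ba\le-a\circ b\le0$. Hence $a=0$ and $(A+A^T)h=0$.

We need two distances on $R^n\times R^n$:

$$\rho(a,b):=\operatorname{dist}\big((a,b),\{(a',b')\mid a'\circ b'\le0\}\big),$$

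$$\sigma(a,b):=\operatorname{dist}\big((a,b),\{(a',b')\mid a'\circ b'=0\}\big)=\|\min(|a|,|b|)\|.$$

The first lemma holds for every differentiable $F$.

**3.2 Lemma** Let $x$ be a stationary point of $L(\cdot,w,\alpha)$, and let $m:=\sigma(r,\nabla F(x)^Tr)$. Then

$$\rho(r,\nabla F(x)^Tr)\le\|\delta\|, \tag{3.1}$$

$$\|\min(u^+,v^+)\|\le m+\|\delta\|,\qquad\|\min(x,F(x))\|\le m+2\|\delta\|, \tag{3.2}$$

$$\rho(x-\bar x,F(x)-F(\bar x))\le m+2\|\delta\|\qquad\text{for all }\bar x\in X. \tag{3.3}$$

**Proof** Write $(b,a):=c(x)+\delta$. By (1.6), $a,b\ge0$ and $b\circ u^+=a\circ v^+=0$. By (1.5),

$$(r,\nabla F(x)^Tr)=(x-u^+,\,v^+-F(x)).$$

This point is at distance $\|\delta\|$ from $(a-u^+,v^+-b)$, and

$$(a-u^+)\circ(v^+-b)=-a\circ b-u^+\circ v^+\le0.$$

This proves (3.1). It also follows that $\sigma(a-u^+,v^+-b)\le m+\|\delta\|$.

If $a_i,b_i>0$, then $u_i^+=v_i^+=0$. If $u_i^+,v_i^+>0$, then $a_i=b_i=0$. Hence both $\|\min(a,b)\|$ and $\|\min(u^+,v^+)\|$ are at most $\sigma(a-u^+,v^+-b)$. Since $(x,F(x))$ is at distance $\|\delta\|$ from $(a,b)$, we obtain (3.2).

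Replace a smaller entry of each pair $(a_i,b_i)$ by zero. This gives $(a',b')\ge0$ with $a'\circ b'=0$, within $m+2\|\delta\|$ of $(x,F(x))$. Since $(a'-\bar x)\circ(b'-F(\bar x))\le0$, we obtain (3.3). $\square$

**3.3 Lemma** Let $A$ be gap adequate and let $S:=A+A^T$. Then $A^T$ is gap adequate. There are also $\kappa,\beta>0$ such that, for all $h$ and for $B=A$ or $B=A^T$,

$$\sigma(h,Bh)\le\kappa\rho(h,Bh),\qquad\|Sh\|\le\kappa\rho(h,Bh),\qquad|h\cdot Ah|\le\kappa\rho(h,Bh)^2, \tag{3.4}$$

$$h\cdot Ah\ge-\beta\|(h,Ah)_-\|^2. \tag{3.5}$$

**Proof** Let $y\ne0$ satisfy $y\circ A^Ty\le0$, and let $K$ be its support. For $i\in K$ put $d_i:=-(A^Ty)_i/y_i\ge0$, and let $G:=A_{KK}+\operatorname{diag}(d)$. Then $G^Ty_K=0$.

Suppose that $Gh_K=0$, and extend $h_K$ by zeros to $h$. Then $h_i(Ah)_i=-d_ih_i^2$ on $K$, so $h\circ Ah\le0$ and $Sh=0$. Hence $h\cdot Ah=0$, which gives $d_ih_i=0$ on $K$. Therefore $(G+G^T)h_K=0$, and so $G^Th_K=0$.

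Thus $\ker G\subset\ker G^T$. These spaces have the same dimension, so they coincide. In particular $Gy_K=0$, and the preceding paragraph gives $Sy=0$. So $A^T$ is gap adequate.

The set $\{(a,b)\mid a\circ b\le0\}$ is a finite union of orthants $O$. Apply Hoffman's error bound [10] to each of the polyhedral cones $\{h\mid(h,Bh)\in O\}$. We obtain a constant $C$ such that every $h$ has an $h'$ with

$$h'\circ Bh'\le0,\qquad\|h-h'\|\le C\rho(h,Bh).$$

Then $Sh'=0$. So $h'\cdot Bh'=0$, and hence $h'\circ Bh'=0$. Now

$$\sigma(h,Bh)\le\|(h-h',B(h-h'))\|,\qquad Sh=S(h-h'),\qquad h\cdot Ah=(h-h')\cdot A(h-h'),$$

and (3.4) follows.

By Hoffman's bound again, $h=y+z$ with $y\ge0$, $Ay\ge0$ and $\|z\|\le C'\|(h,Ah)_-\|$. Every term of $y\cdot Ay$ is nonnegative, so

$$y\cdot Ay\ge\sigma(y,Ay)^2\ge\rho(y,Ay)^2\ge\|Sy\|^2/\kappa^2.$$

Therefore

$$h\cdot Ah=y\cdot Ay+z\cdot Sy+z\cdot Az\ge-(\kappa^2/4+\|A\|)\|z\|^2,$$

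which gives (3.5). $\square$

We can now state the characterization. Call $q$ *feasible* if $Ax+q\ge0$ for some $x\ge0$.

**3.4 Theorem** For an $n\times n$ matrix $A$ and the mappings $F(x)=Ax+q$, the following are equivalent.

(a) $A$ is gap adequate.

(b) There is an $\bar\alpha>0$, depending only on $A$, with the following properties for every feasible $q$.

- The function $L(\cdot,w,\alpha)$ attains its minimum whenever $w\ge0$ and $\alpha\ge\bar\alpha$.
- In every run with all $\alpha_k\ge\bar\alpha$, the multipliers $w^k$ converge to a point of $W$ and $\operatorname{dist}(x^k,X)\to0$, both at least R-linearly.

(c) For every $q$ with $X\ne\emptyset$, there is at least one run with a constant penalty parameter in which each $x^k$ is a global minimizer and $\{w^k\}$ converges.

**Proof** (a) ⇒ (b). Take $S,\kappa,\beta$ from Lemma 3.3 and put

$$\gamma:=\kappa\big(1+(\kappa+2)^2\big),\qquad\bar\alpha:=\max\{4\gamma,3\beta\}.$$

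*Step 1: Estimates at a stationary point.* By (3.1) and (3.4) with $B=A^T$,

$$m\le\kappa\|\delta\|,\qquad\|Sr\|\le\kappa\|\delta\|,\qquad|r\cdot Ar|\le\kappa\|\delta\|^2. \tag{3.6}$$

By (1.5), $v^+-F(u^+)=A^Tr+Ar=Sr$. So (3.2) gives

$$\|\min(x,F(x))\|\le(\kappa+2)\|\delta\|,\qquad\|\min(u^+,F(u^+))\|\le(2\kappa+1)\|\delta\|. \tag{3.7}$$

*Step 2: Solvability.* The Frank-Wolfe theorem [9] states that a quadratic function bounded below on a nonempty polyhedron attains its minimum there. So MP has a minimizer $x$. Its constraints are linear, so it has a KKT multiplier $w$. For this pair $w^+=w$ and $g=0$. By (3.7), $x\in X$, and hence $W\neq\emptyset$.

*Step 3: The subproblems.* Fix $\bar w=(\bar x,F(\bar x))\in W$. For any $x$, (2.3) and (3.5) with $h=x-\bar x$ give

$$x\cdot F(x)\ge-\beta\big(\|c(x)_-\|+\|\bar w\|\big)^2-\|\bar w\|\,\|c(x)_-\|.$$

Since $\alpha>2\beta$, (1.7) shows that $L(\cdot,w,\alpha)$ is bounded below. It is quadratic on each of finitely many polyhedra that cover $R^n$, so it attains its minimum.

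*Step 4: Convergence.* At a stationary point, (3.3), (3.4) and (3.6) give $D\ge-\gamma\|\delta\|^2$. Since $\alpha_k\ge4\gamma$, Lemma 2.1 yields

$$\|w^k-\bar w\|^2+\tfrac12\alpha_k^2\|\delta^k\|^2\le\|w^{k-1}-\bar w\|^2\qquad\text{for all }\bar w\in W. \tag{3.8}$$

In particular $\delta^k\to0$.

By Robinson's theorem on polyhedral multifunctions [15], $\operatorname{dist}(y,X)$ is at most a constant times $\|\min(y,F(y))\|$ whenever the latter is small enough. Put $d_k:=\operatorname{dist}(w^k,W)$. By (3.7) and $\|v^k-F(u^k)\|\le\kappa\|\delta^k\|$, there is a $\tau>0$, depending on $A$ and $q$, such that

$$d_k\le\tau\|\delta^k\|,\qquad\operatorname{dist}(x^k,X)\le\tau\|\delta^k\|$$

for all large $k$. For these $k$, (3.8) gives

$$\Big(1+\frac{\alpha_k^2}{2\tau^2}\Big)d_k^2\le d_{k-1}^2,\qquad\|\delta^k\|\le\frac{\sqrt2\,d_{k-1}}{\alpha_k}.$$

It also gives $\|w^j-w^k\|\le2d_k$ for $j\ge k$. Since $W$ is closed, (b) follows.

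(b) ⇒ (c). Take $\alpha_k=\bar\alpha$ and choose global minimizers.

(c) ⇒ (a). Let $h\circ Ah\le0$ and put

$$q:=(Ah)_+-A(h_+)=(Ah)_--A(h_-).$$

Both $h_+$ and $h_-$ lie in $X$. Take the run given by (c), with parameter $\alpha$ and $w^k\to w^*=(u^*,v^*)$.

Since $\delta^k\to0$, (1.6) and Hoffman's bound give feasible points $y^k$ with $y^k-x^k\to0$. By stationarity, the gradient of the quadratic $x\cdot F(x)$ at $x^k$ is $A^Tu^k+v^k$, which is bounded. Hence

$$x^k\cdot F(x^k)-y^k\cdot F(y^k)\to0.$$

As $y^k\cdot F(y^k)\ge0$ and $\|w^k\|^2-\|w^{k-1}\|^2\to0$, we get $\liminf L(x^k,w^{k-1},\alpha)\ge0$. The $x^k$ are global minimizers, so $L(\cdot,w^*,\alpha)\ge0$ on $R^n$.

Now let $\bar x\in X$. Since $0\le(w^*-\alpha c(\bar x))_+\le w^*$, we have $L(\bar x,w^*,\alpha)\le0$. Equality must hold. Thus $\bar x$ minimizes $L(\cdot,w^*,\alpha)$, and $(w^*-\alpha c(\bar x))_+=w^*$. By (1.5),

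$$(A+A^T)\bar x+q=A^Tu^*+v^*.$$

Subtracting these equations for $\bar x=h_+$ and $\bar x=h_-$ gives $(A+A^T)h=0$. $\square$

In (c), the parameter and the starting multiplier may be tuned to $q$, and the subproblems are solved globally. The theorem says that none of these advantages enlarges the class of matrices.

**3.5 Remark** The threshold $\bar\alpha$ can be taken arbitrarily small if and only if $A$ is positive semidefinite. In that case Steps 3 and 4 hold with $\beta=\gamma=0$. Otherwise let $(A+A^T)h=-\mu h$ with $h\ne0$ and $\mu>0$. Choose $q>0$ so large that $q\pm Ah\ge0$ and $q\pm\mu h\ge0$. Substitution in (1.4) shows that

$$x^k=(-1)^{k+1}h,\qquad w^k=\big(0,\ q+(-1)^k\mu h\big)$$

is a run with $\alpha_k=2\mu$. So $\bar\alpha$ must exceed $2\mu$.

A matrix $A$ is sufficient if $h\circ Bh\le0$ implies $h\circ Bh=0$ for $B=A$ and for $B=A^T$. By (3.4), gap adequate matrices are sufficient. The converse is false, and on a sufficient matrix a run can fail even when $\alpha_k\to\infty$.

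**3.6 Example** Let $F(x)=(1-2x_2,\ x_1)$. The problem is solvable and strictly feasible. Its matrix is sufficient, because halving the first row makes it skew-symmetric. Hence every KKT point of MP is a solution [4]. For arbitrary $\alpha_k>0$, put $a_k:=\alpha_1+\dots+\alpha_k$. Then

$$x^k=(2a_k,1),\qquad u^k=(a_k,0),\qquad v^k=0$$

is a run from $w^0=0$, and $F_1(x^k)=-1$ for all $k$.

Lemma 3.2 also applies to nonlinear nonmonotone mappings. Recall that $F$ is a uniform P-function if, for some $\mu>0$,

$$\max_i\,(x-y)_i(F(x)-F(y))_i\ge\mu\|x-y\|^2\qquad\text{for all }x,y\in R^n.$$

For a continuous uniform P-function, NCP has exactly one solution $\bar x$ [14]. Put $\bar w:=(\bar x,F(\bar x))$.

**3.7 Theorem** Let $F$ be a differentiable uniform P-function that is Lipschitz on $R^n$. There is a $\tau>0$ such that $L(\cdot,w,\alpha)$ attains its minimum for $\alpha\ge3\tau$, and every run with all $\alpha_k\ge3\tau$ satisfies

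$$\|x^k-\bar x\|+\|w^k-\bar w\|\le\frac{\tau}{\alpha_k-\tau}\|w^{k-1}-\bar w\|.$$

If $F$ is strongly monotone, then minima are attained for every $\alpha>0$, and every run satisfies

$$\|w^k-\bar w\|\le\frac{\tau}{\sqrt{\tau^2+\alpha_k^2}}\|w^{k-1}-\bar w\|.$$

**Proof** Let $\ell\ge1$ be a Lipschitz constant. All Jacobians of $F$ lie in the compact set of matrices $J$ with $\|J\|\le\ell$ and $\max_ih_i(Jh)_i\ge\mu\|h\|^2$ for all $h$. These are P-matrices, and so are their transposes [3]. By compactness we may decrease $\mu$ so that the transposes satisfy the same inequality.

If $\|b\|\le\ell\|a\|$ and $a_ib_i\ge\mu\|a\|^2>0$, then $\rho(a,b)\ge\min(|a_i|,|b_i|)\ge\mu\|a\|/\ell$. So, with $\kappa:=\ell/\mu$,

$$\|h\|\le\kappa\rho(h,\nabla F(x)^Th),\qquad\|x-\bar x\|\le\kappa\rho(x-\bar x,F(x)-F(\bar x)) \tag{3.9}$$

for all $x$ and $h$.

At a stationary point, Lemma 3.2 now gives $m\le\|r\|\le\kappa\|\delta\|$ and $\|x-\bar x\|\le\kappa(\kappa+2)\|\delta\|$. Also

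$$w^+-\bar w=\big(x-\bar x-r,\ F(x)-F(\bar x)+\nabla F(x)^Tr\big).$$

Hence there is a $\tau$, independent of $w$ and $\alpha$, with

$$\|x-\bar x\|+\|w^+-\bar w\|\le\tau\|\delta\|.$$

The first rate follows from $\alpha\|\delta\|\le\|w^+-\bar w\|+\|w-\bar w\|$. The second follows from (2.1) with $D\ge0$.

It remains to prove attainment. For strongly monotone $F$, the function $x\cdot F(x)$ is coercive, and (1.7) applies. In general, checking signs shows that for real $a,b$ and $\alpha\ge4$,

$$ab+\tfrac\alpha2(a_-^2+b_-^2)\ge\min(a,b)^2-(a^2+b^2)/\alpha.$$

The pair $(x,F(x))$ lies within $\sqrt2\|\min(x,F(x))\|$ of a nonnegative complementary pair. So (3.9) gives $\|x-\bar x\|\le\sqrt2\kappa\|\min(x,F(x))\|$. By (1.7), $L(\cdot,w,\alpha)$ is therefore coercive once $\alpha>\max\{4,\,2\kappa^2(1+\ell^2)\}$. Enlarge $\tau$ accordingly. $\square$

## 4. Stationary Points of the Exterior and Exact Penalty Functions

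Mangasarian and Solodov [12, Section 3] compared their implicit Lagrangian with

$$P(x,\alpha):=x\cdot F(x)+\frac\alpha2\|c(x)_-\|^2,\qquad E(x,\alpha):=x\cdot F(x)+\alpha\|c(x)_-\|_1.$$

Since $P(\cdot,\alpha)=L(\cdot,0,\alpha)$, Proposition 2.4 shows that $P$ can have any number of nonglobal local minima for strongly monotone $F$. All of them are nevertheless approximate solutions.

**4.1 Corollary** Let $F$ be differentiable and monotone, let $\bar w\in W$, and let $\alpha>0$. Every stationary point $x$ of $P(\cdot,\alpha)$ satisfies

$$\|c(x)_-\|\le\|\bar w\|/\alpha,\qquad-\|\bar w\|^2/\alpha\le x\cdot F(x)\le0.$$

**Proof** Here $w^+=\alpha c(x)_-$. By (2.3) and (2.2),

$$-\|\bar w\|\,\|c(x)_-\|\le x\cdot F(x)\le-\alpha\|c(x)_-\|^2.$$

Both assertions follow. $\square$

Call $x$ stationary for $E(\cdot,\alpha)$ if all directional derivatives at $x$ are nonnegative. Equivalently, there is a $w=(u,v)\in[0,\alpha]^{2n}$ with

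$$w\cdot c(x)=-\alpha\|c(x)_-\|_1,\qquad F(x)-v+\nabla F(x)^T(x-u)=0. \tag{4.1}$$

Put $\alpha^*:=\min\{\|\bar w\|_\infty\mid\bar w\in W\}$, with $\alpha^*:=\infty$ if $W$ is empty. The "if" part of (i) below is [12, Theorem 3.1]. Its converse shows that the constant in that theorem cannot be lowered for any differentiable monotone problem.

**4.2 Theorem** Let $F$ be differentiable and monotone on $R^n$, and let $\alpha>0$.

(i) $E(\cdot,\alpha)\ge0$ on $R^n$ if and only if $\alpha\ge\alpha^*$.

(ii) If $\alpha>\alpha^*$, the stationary points of $E(\cdot,\alpha)$ are exactly the solutions of NCP.

**Proof** If $\alpha^*$ is finite, (2.3) gives

$$E(x,\alpha)\ge(\alpha-\alpha^*)\|c(x)_-\|_1. \tag{4.2}$$

This proves the "if" part of (i). It also shows that for $\alpha\ge\alpha^*$ the solutions are global minimizers, and hence stationary.

Let $x$ satisfy (4.1). The computation (2.2), with $w$ in place of $w^+$, gives $w\cdot c(x)\ge x\cdot F(x)$. That is, $E(x,\alpha)\le0$. If $\alpha>\alpha^*$, then (4.2) gives $c(x)\ge0$, and so $x\cdot F(x)=0$. This proves (ii).

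Finally suppose that $E(\cdot,\alpha)\ge0$. By Minty's theorem [13], the equation $x+F(x)=s$ has a unique solution $x(s)$ for each $s\in R^n$, and $x(s)$ is continuous in $s$. By Brouwer's theorem, the mapping

$$s\mapsto\min\big(|x(s)-F(x(s))|,\ \alpha e\big)$$

has a fixed point $s\in[0,\alpha]^n$. At $x=x(s)$, each pair $(a,b)=(x_i,F_i(x))$ satisfies $a+b=\min(|a-b|,\alpha)$. There are two cases.

*Case 1:* $|a-b|\le\alpha$. Then $\min(a,b)=0$ and $\max(a,b)\le\alpha$. The pair contributes zero to $E(x,\alpha)$.

*Case 2:* $|a-b|>\alpha$. Then $\{a,b\}=\{\alpha+t,-t\}$ for some $t>0$. The pair contributes $-t(\alpha+t)+\alpha t=-t^2$.

Since $E(x,\alpha)\ge0$, Case 2 does not occur. So $x$ solves NCP and $\alpha^*\le\alpha$. $\square$

## 5. Concluding Remarks

For solvable differentiable monotone problems, the augmented Lagrangian from which the implicit Lagrangian was derived can be used as it stands. Its subproblems may have many stationary points, but none of them moves the multiplier away from any solution pair $(\bar x,F(\bar x))$. For linear problems, one sufficiently large penalty parameter gives solvable subproblems and convergence for all feasible right-hand sides exactly when the matrix is gap adequate.

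Theorem 2.2 does not assert that the multipliers converge, and they need not approach $W$. For $F(x)=(x-1)^3$, every $w=(u,0)\ge0$ gives a constant run with $x^k=1$. We leave two questions open.

**5.1 Question** If $F$ is monotone and real analytic and NCP is solvable, does $\{w^k\}$ converge in every run with a constant penalty parameter?

**5.2 Question** Is there a nonlinear form of gap adequacy that covers both monotone mappings and Lipschitz uniform P-functions, and for which an equivalence like Theorem 3.4 holds?
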